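# Community Sizes and Information Loss in Network Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Inner-product embeddings can send many stochastic block models (SBMs) to the same representation. Chuang and Chaintreau showed that whether the embedding loses none, some, or all of a model's information does not depend on the community sizes. We ask whether this extends to *how much* is lost, measured by the dimension of the class of identically embedded models. For their limiting embedding (uniform vertex sampling, cross-entropy loss), it does not, for any number $k\ge3$ of communities. We construct sparse models whose class takes every dimension possible under partial loss, from $1$ to $\binom k2$, while the sizes vary by a factor arbitrarily close to one. For random homophilous models with bounded size ratios, we determine the dimension as $k\to\infty$, including the leading constant. It is of order $k^{7/5}$, and the constant is an explicit function of the sizes. When these communities are equally dense, equal sizes asymptotically lose the most.

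## 1. Introduction

A network embedding assigns a vector to each node so that inner products predict edges. Davison and Austern [5] showed that the learned inner products converge to a limiting kernel, and that different graph models can share this kernel. Chuang and Chaintreau [4] studied the resulting information loss on SBMs. They found three regimes (no loss, partial loss and total loss), whose boundaries do not involve the community sizes. They conclude that information loss is governed by edge densities and not by sizes.

With two communities the regime settles the matter, because every class in the partial regime is a line segment. With $k$ communities, a partial loss can be anything from one parameter to almost all of them. In this work we show that size independence cannot be extended from the regime to the number of lost parameters, either in the worst case or for random homophilous models.

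### 1.1 Contributions

1. **A single model can realize every possible amount of partial loss.** For each $k\ge3$, we construct arbitrarily sparse SBMs whose class takes each dimension $1,3,6,\dots,\binom k2$ under an arbitrarily small relative change of sizes (Theorem 4.1). Both this range and the threshold $k=3$ are optimal.

2. **For random homophilous models, the loss follows an exact law in the sizes.** We assume i.i.d. between-community probabilities, within-community probabilities at least twice as large and at most $\frac12$, and bounded size ratios. We then determine the dimension up to a factor $1+o(1)$ as $k\to\infty$ (Theorem 5.2).

3. **The direction of the disparity found in [4] holds for every $k$.** If two communities connect to all others in the same way, and one is no larger and no denser, then its density is overpredicted at least as much (Proposition 6.1).

## 2. Background

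### 2.1 Information loss in embeddings

Davison and Austern [5] solved the balanced, symmetric two-block model, and [4] solved all two-block models. An earlier version of [4] reported numerically that classes remain lines for larger $k$. The revised version describes the regimes and classes for all $k$ in terms of the nullity of the kernel (its Theorems 4.2 and 5.3). In the partial regime it places this nullity between $1$ and $k-1$. It does not determine the nullity or its dependence on the sizes.

### 2.2 Random semidefinite programs

Our asymptotic proof is related to work on maximizing a random *linear* objective over correlation matrices. Hastings [6] predicted the rank of that optimizer, and Montanari and Sen [8] found the optimal value. Recent results on the rank appear in [2, 11]. From this literature, and [2] in particular, we take the idea of building a trial solution by rescaling a function of the random matrix concentrated at its spectral edge.

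Lemma B.1 uses a parametrization in the style of Biane [3], and Lemma B.2 follows the standard Schur-complement method for local laws. Lemma B.3 is a gap bound uniform over diagonal perturbations. For Gaussian perturbations of one fixed matrix, see Mangoubi and Vishnoi [7].

### 2.3 Our setting

An SBM $(P,S)$ consists of a symmetric matrix $P\in[0,1]^{k\times k}$ with $P_{ii}<1$ and positive sizes $S=(s_i)$ summing to one. Put $a_i=ks_i$ and $D=\operatorname{diag}(a)$. We write $\langle u\rangle=\frac1k\sum_iu_i$, and $J$ for the all-ones matrix. The logistic function $\sigma$, its inverse, and products of vectors act entrywise. For a symmetric matrix $B$, the matrices $B_\pm\succeq0$ are its positive and negative parts.

As in [4], the number of vertices tends to infinity first, with embedding dimension at least $k$. The object of study is the limiting kernel

$$K=K(P,S)=\arg\min_{K\succeq0}\sum_{i,j}a_ia_j\big(\log(1+e^{K_{ij}})-P_{ij}K_{ij}\big).\tag{1}$$

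The objective is strictly convex and coercive on the positive semidefinite (PSD) cone. Hence $K$ is the unique solution of the optimality conditions

$$K\succeq0,\qquad M:=\sigma(K)-P\succeq0,\qquad KDM=0.\tag{2}$$

Let $m(P,S)$ be the nullity of $K$. By [4, Theorem 5.3], or directly from (2), the models with sizes $S$ and kernel $K$ form the convex set

$$\mathcal F(P,S)=\{\sigma(K)-M':M'\succeq0,\ KDM'=0\}\cap[0,1]^{k\times k},\qquad \dim\mathcal F=\binom{m+1}2.$$

## 3. A motivating example

Suppose that the loss in (1) were $(K_{ij}-P_{ij})^2$. The minimizer would be $D^{-1/2}(D^{1/2}PD^{1/2})_+D^{-1/2}$. By Sylvester's law of inertia, its rank would be the number of positive eigenvalues of $P$, whatever the sizes.

Cross-entropy behaves differently. Take many equally dense communities, with random between-community probabilities as in Definition 5.1. Embed them once with equal sizes. Then embed them again with a fifth of the communities at relative size $a_i=4$ and the rest at $a_i=\frac14$. The edge probabilities and the regime are unchanged. Yet by Corollary 5.3, the second class has asymptotically about 18% of the dimension of the first.

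## 4. Information Loss

We first show that, within the partial regime, the sizes can have the largest possible effect on the nullity.

**Theorem 4.1 (Every amount of partial loss).** *Let $k\ge3$ and $0<\varepsilon<\frac12$. There is a segment $(S_t)_{t\in[0,1]}$ of size vectors, any two of which agree in every coordinate up to a factor $1+\varepsilon$, and a nonempty open set $\mathcal U$ of symmetric matrices with entries in $(0,\varepsilon)$, such that:*

1. *For every $P\in\mathcal U$, we have $m(P,S_0)=k-1$ and $m(P,S_1)=1$.*
2. *For almost every $P\in\mathcal U$, the function $t\mapsto m(P,S_t)$ takes every value in $\{1,\dots,k-1\}$.*

The proof is in Appendix A. We note two points.

- **The result is optimal.** By (2), $m=0$ exactly when $\sigma^{-1}(P)\succ0$, and $m=k$ exactly when $\frac12J-P\succeq0$. Neither condition involves $S$, so for $k=2$ the nullity cannot depend on $S$.
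- **The examples are delicate.** They contain $k-2$ very small communities, and we give no lower bound on the volume of $\mathcal U$. The next section shows that size dependence also occurs without fine tuning.

## 5. Identically-embedded SBMs

**Definition 5.1 (Random homophilous SBM).** Fix $0<q\le\frac14$, $A\ge1$, and a probability law $\nu$ on $[0,q]$ that is not a point mass. For each $k$, choose deterministic sizes with $1/A\le a_i\le A$ and deterministic $P_{ii}\in[2q,\frac12]$. Draw the $P_{ij}$, $i<j$, independently from $\nu$.

The increasing function $t\mapsto\mathbb E\,\sigma^{-1}(P_{12}+t)$ has a unique zero $c\in(\frac12-q,\frac12)$. With $Q=P_{12}+c$, define the positive quantities

$$\theta=\big(\mathbb E\,\sigma^{-1}(Q)^2\big)^{1/2},\qquad w=\mathbb E\frac1{Q(1-Q)},\qquad b_i=1-c-P_{ii}.$$

**Theorem 5.2 (The size law).** *For a random homophilous SBM, $m(P,S)/m_*\to1$ in probability as $k\to\infty$, where*

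$$m_*=\frac2{3\pi}\Big(\frac{15\pi w}{4\theta}\Big)^{3/5}\frac{\langle ab\rangle^{6/5}}{\langle a^2b\rangle^{3/10}\,\langle a^3b^{3/2}\rangle^{1/5}}\;k^{7/10}.$$

*In particular, $\dim\mathcal F(P,S)=(\frac12+o_p(1))\,m_*^2$, which is of order $k^{7/5}$.*

The proof is in Appendix B. The sizes enter only through the leading constant, so bounds on the order of growth would not detect them. Taking all $b_i$ equal isolates their effect.

**Corollary 5.3.** *Suppose in addition that all $P_{ii}$ are equal, and let $S_=$ denote equal sizes. Then*

$$\frac{\dim\mathcal F(P,S)}{\dim\mathcal F(P,S_=)}=\langle a^2\rangle^{-3/5}\langle a^3\rangle^{-2/5}+o_p(1).$$

The main term involves no edge probabilities. Since $\langle a\rangle=1$, Jensen's inequality shows that it is at most one, with equality only for equal sizes. Sufficiently unequal sizes, with $A$ large, make it arbitrarily small.

## 6. Fairness and downstream tasks

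The baseline link predictor outputs $\sigma(K)$, so it overpredicts the density of community $i$ by $M_{ii}$. Chuang and Chaintreau argue from the two-block solution that this error falls mainly on smaller and sparser communities. That conclusion holds for any $k$ and any nullity, provided the two communities are otherwise alike.

**Proposition 6.1.** *In any SBM, if $P_{1j}=P_{2j}$ for all $j\ge3$, $s_1\le s_2$ and $P_{11}\le P_{22}$, then $M_{11}\ge M_{22}$.*

The proof is in Appendix C.

## 7. Discussion

Edge probabilities decide whether information is lost. Once there are three communities, they no longer decide how many parameters are lost.

Our results concern the limiting kernel (1). They count lost parameters, and do not measure how accurately the remaining ones can be estimated from a finite graph. Theorem 5.2 keeps $\nu$ and $A$ fixed and gives no rate of convergence. Heavy-tailed community sizes and random-walk sampling remain open.

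## References

[1] O. Ajanki, L. Erdős, T. Krüger. Quadratic vector equations on complex upper half-plane. arXiv:1506.05095.

[2] A. Bhardwaj, V. Narayanan. Optimal solution ranks in the Max-Cut semidefinite relaxation. arXiv:2610.34324.

[3] P. Biane. On the free convolution with a semi-circular distribution. *Indiana Univ. Math. J.* 46, 1997.

[4] G. Chuang, A. Chaintreau. Information loss and disparate effects in network embeddings. arXiv:2509.12396. Theorem numbers refer to the revised version.

[5] A. Davison, M. Austern. Asymptotics of network embeddings learned via subsampling. *JMLR* 24, 2023.

[6] M. B. Hastings. Ground state and spin glass phase of the large-$N$ infinite range spin glass via supersymmetry. *J. Stat. Phys.* 99, 2000.

[7] O. Mangoubi, N. Vishnoi. Private covariance approximation and eigenvalue-gap bounds for complex Gaussian perturbations. *COLT*, 2023.

[8] A. Montanari, S. Sen. Semidefinite programs on sparse random graphs and their application to community detection. *STOC*, 2016.

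[9] M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18, 2013.

[10] M. Talagrand. A new look at independence. *Ann. Probab.* 24, 1996.

[11] Optimal rank and stability of random semidefinite programs. arXiv:2612.48601.

## Appendix A. Proof of Theorem 4.1

Rescaling $a$ does not change (2), so we ignore its normalization here. We first give communities $3,\dots,k$ weight zero, and then perturb.

**Lemma A.1.** *Let $a=(a_1,a_2,0,\dots,0)$ with $a_1,a_2>0$. Let $\Phi(x)$ be either $\sigma(xx^\top)-P$ or $\sigma^{-1}(P+xx^\top)$. Suppose that $x_1x_2\ne0$, that $\Phi(x)$ is PSD of rank $k-1$, and that $\Phi(x)Dx=0$. Then a vector with these three properties exists for all nearby $(P,a)$, and it depends smoothly on them. When the nearby weights are all positive, the kernel has nullity $k-1$ in the first case and $1$ in the second.*

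*Proof.* Write $\Phi_{ij}=\phi_{ij}(x_ix_j)$, where $\phi'_{ij}>0$. The Jacobian of $x\mapsto\Phi(x)Dx$ is

$$\mathcal J_{il}=\delta_{il}\sum_j\phi'_{ij}a_jx_j^2+a_l(\phi'_{il}x_ix_l+\Phi_{il}).$$

For $l\ge3$, column $l$ is a positive multiple of $e_l$. For $u\neq0$ supported on $\{1,2\}$,

$$u^\top D\mathcal Ju=\tfrac12\sum_{i,j}a_ia_j\phi'_{ij}(u_ix_j+u_jx_i)^2+(Du)^\top\Phi\,(Du)>0.$$

So $\mathcal J$ is invertible and the implicit function theorem applies. The perturbed $\Phi$ keeps $k-1$ positive eigenvalues and annihilates $Dx\ne0$, so it is PSD of rank $k-1$. Finally, (2) holds with $(K,M)=(xx^\top,\Phi)$ in the first case and $(K,M)=(\Phi,xx^\top)$ in the second. ∎

**Lemma A.2.** *Let $x$ have distinct positive entries, let $r$ have positive entries, and let $t>0$. If the entries of $\sigma(xx^\top)+trr^\top$ are below one, then $L(t)=\sigma^{-1}(\sigma(xx^\top)+trr^\top)$ is positive definite.*

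*Proof.* We have $L(0)=xx^\top$ and $L'_{ij}=r_ir_j(2+2\cosh L_{ij})$. By the Schur product theorem, the right side is PSD whenever $L$ is. The Euler approximations to this equation therefore stay PSD, and so does their limit $L$. Hence $L'\succeq0$ on $[0,t]$.

Moreover, $L'(0)$ is a positive combination of the matrices $v_lv_l^\top$, $l\ge0$, where $v_l=(r_ix_i^{2l})_i$. These vectors span the space by Vandermonde's determinant, so $L'(0)\succ0$. Integrating gives $L(t)\succ0$. ∎

**Step 1: two communities.** Fix $0<q<p<\varepsilon$ and $P^\circ=\left[\begin{smallmatrix}p&q\\q&p\end{smallmatrix}\right]$. Define $\xi,\rho>0$ by $\sigma(\xi^2)=(1+p-q)/2$ and $\rho^2=(1-p-q)/2$. With $x=(\xi,-\xi)$ and $r=(\rho,\rho)$, we have $P^\circ=\sigma(xx^\top)-rr^\top$. The pair $(xx^\top,rr^\top)$ satisfies (2) for equal weights.

Now take weights $a'=(\frac12-h,\frac12+h)$. By Lemma A.1 with $k=2$, the solution for small $h$ has $M=yy^\top$, with $y=y(h)$ smooth and $y(0)=r$. Symmetry gives $y_2(h)=y_1(-h)$. The equation $KD'y=0$ implies

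$$(\tfrac12-h)^2y_1^2\,\sigma^{-1}(p+y_1^2)=(\tfrac12+h)^2y_2^2\,\sigma^{-1}(p+y_2^2).$$

The function $y\mapsto y^2\sigma^{-1}(p+y^2)$ and its derivative are positive at $\rho$. Differentiating at $h=0$ therefore gives $y_1'(0)>0$. Put $\lambda=y_1/\rho$. As $h\downarrow0$,

$$\lambda^2-1=\Theta(h)>0,\qquad\lambda y_2-\rho=O(h^2).$$

**Step 2: adding communities.** Define

$$\Psi(u,v)=a_1'y_1\,\sigma^{-1}\big(\sigma(\xi u)+(\lambda^2-1)\rho v\big)+a_2'y_2\,\sigma^{-1}\big(\sigma(-\xi u)+(\lambda y_2-\rho)v\big).$$

Then $\Psi(\xi,\rho)=(KD'y)_1=0$. By Step 1, $\partial_v\Psi(\xi,\rho)>0$ for small $h>0$. Fix such an $h$ with $(1-2h)^{-1}\le1+\varepsilon$.

By the implicit function theorem, $\Psi$ has zeros $(x_j,r_j)$, $3\le j\le k$, arbitrarily close to $(\xi,\rho)$ and with $x_1,x_3,\dots,x_k$ distinct. Extend $y$ by $y_j=\lambda r_j$. For small $\delta\ge0$, set

$$P=\sigma(xx^\top)-rr^\top-\delta\sum_{j\ge3}e_je_j^\top.$$

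Every entry of $P$ is close to $p$ or $q$, so it lies in $(0,\varepsilon)$. We check Lemma A.1 for two weight vectors.

- Let $a=(\frac12,\frac12,0,\dots,0)$. For $\delta>0$, the matrix $\sigma(xx^\top)-P$ is PSD of rank $k-1$, and it annihilates $Dx$.
- Let $a'=(\frac12-h,\frac12+h,0,\dots,0)$ and $K'=\sigma^{-1}(P+yy^\top)$. Then $K'D'y=0$: the first two coordinates vanish by Step 1, and coordinate $j\ge3$ equals $\Psi(x_j,r_j)$. When $\delta=0$, deleting row and column 2 of $K'$ leaves a positive definite matrix, by Lemma A.2 with $t=\lambda^2-1$. This persists for small $\delta>0$. So $K'$ is PSD of rank $k-1$.

Fix such a $\delta>0$. In both weight vectors, replace the zeros by the same sufficiently small positive number, and normalize to obtain $S_0$ and $S_1$. Lemma A.1 gives part 1 for a neighborhood $\mathcal U$ of $P$.

**Step 3: intermediate values.** Along the segment, $Y(t)=D_t^{1/2}(K-M)D_t^{1/2}$ is continuous, since the minimizer in (1) is unique and stays bounded. By (2), $Y_+=D_t^{1/2}KD_t^{1/2}$, and

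$$P=\sigma(D_t^{-1/2}Y_+D_t^{-1/2})-D_t^{-1/2}Y_-D_t^{-1/2}.$$

The right side is locally Lipschitz in $(t,Y)$. Symmetric matrices of nullity at least two form a finite union of manifolds of codimension at least three. So the set of $P$ for which some $Y(t)$ has nullity at least two has measure zero.

For every other $P\in\mathcal U$, the number of positive eigenvalues of $Y(t)$ locally takes at most two consecutive values. This number is $k-m(P,S_t)$, and it moves from $1$ to $k-1$, so it skips no value. ∎

## Appendix B. Proof of Theorem 5.2

We build an approximate solution of (2) whose error matrix has rank about $m_*$, and show that the true solution is close to it. This bounds $m$ from below. Closeness alone cannot exclude additional zero eigenvalues, so the upper bound uses a separate gap estimate.

### B.1 Notation and tools

Constants $C$ do not depend on $k$. An event is *overwhelmingly likely* if it fails with probability $O(k^{-p})$ for every $p$. Eigenvalues $\lambda_j$ are listed in increasing order. Put

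$$\eta=k^{-1/5},\qquad N=k^{7/10},\qquad y_0=k^{-0.31},\qquad\text{so that}\quad N\eta^2=\eta\sqrt k=k^{3/10}.$$

For any matrix $B$, write $\widehat B=D^{1/2}BD^{1/2}/(\theta\sqrt k)$. Let $Q_{ij}=P_{ij}+c$. Let $L_{ij}=\sigma^{-1}(Q_{ij})$ for $i\ne j$ and $L_{ii}=0$, and put $V=\widehat L$. Then $V_{ij}=\sqrt{a_ia_j/k}\;\xi_{ij}$, where the $\xi_{ij}$, $i<j$, are i.i.d., bounded, centered and of variance one.

For a vector $\xi$ of independent, centered, uniformly bounded variables and $t\ge1$, we use the following inequalities.

- **Hoeffding:** $\Pr(|u^\top\xi|>t\|u\|)\le Ce^{-t^2/C}$. With a net argument, this makes $\|V\|\le C$ overwhelmingly likely.
- **Hanson–Wright [9]:** $\Pr(|\xi^\top B\xi-\mathbb E\xi^\top B\xi|>t\|B\|_F)\le Ce^{-t/C}$.
- **Talagrand [10]:** a concave 1-Lipschitz function of $\xi$ differs from its median by more than $t$ with probability at most $4e^{-t^2/C}$.

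Let $\Lambda$ be real and diagonal, and let $z=x+iy$ with $y>0$. By [1, Theorem 2.1], the system

$$1/g_i=\Lambda_i-z-a_ih,\qquad h=\langle ag\rangle\tag{3}$$

has a unique solution with all $\operatorname{Im}g_i>0$. Moreover, $g_i(z)=\int(t-z)^{-1}d\mu_i(t)$ for probability measures $\mu_i$ supported in $|t|\le\|\Lambda\|+C$. Let $\mu$ be their average and $\Gamma$ its distribution function.

### B.2 Eigenvalue gaps for every diagonal

**Lemma B.1.** *For every $\Lambda$,*

$$\langle a^2|g|^2\rangle\le\Big(1+\frac y{A\operatorname{Im}h}\Big)^{-1},\qquad|h|\le1,\qquad|\langle g\rangle|\le A,\tag{4}$$

*and $\Gamma^{2/3}$ is Lipschitz with a constant depending only on $A$.*

*Proof.* Put $v=\operatorname{Im}h$. Imaginary parts in (3) give $v=\langle a|g|^2(y+av)\rangle$. This proves the first bound, and Cauchy–Schwarz gives the other two. In particular $\mu$ has a bounded density.

Let $\Gamma_y(x)=\frac1\pi\int_{-\infty}^x\operatorname{Im}\langle g(t+iy)\rangle\,dt$. Let $\varphi_i=\arg g_i\in(0,\pi)$, so that $\sin\varphi_i=(y+a_iv)|g_i|$. By (3), the derivative of $\langle\log g\rangle-h^2/2$ is $\langle g\rangle$. Its imaginary part vanishes as $x\to-\infty$. Therefore

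$$\pi\Gamma_y=\langle\varphi\rangle-v\operatorname{Re}h=\Big\langle\varphi-\frac{av}{y+av}\sin\varphi\cos\varphi\Big\rangle\ge\tfrac23\langle\sin^3\varphi\rangle.$$

The inequality is immediate for $\varphi>\pi/2$. For $\varphi\le\pi/2$ it follows from $\varphi-\sin\varphi\cos\varphi\ge\frac23\sin^3\varphi$, which holds by differentiation.

Also $v=\langle a\sin^2\varphi/(y+av)\rangle\le\langle\sin^2\varphi\rangle/v$, so $v^3\le\langle\sin^3\varphi\rangle$. Thus $\pi\Gamma_y'\le Av\le C\Gamma_y^{1/3}$. Let $y\downarrow0$. ∎

**Lemma B.2.** *Fix a deterministic $\Lambda$ with $\|\Lambda\|\le k^3$. Let $G=(\Lambda+V-z)^{-1}$ and $\psi=(\log k)^2/\sqrt{ky}$. The following is overwhelmingly likely, uniformly in $\Lambda$. For all $|x|\le k^5$, $y_0\le y\le k^5$ and $i\ne j$,*

$$\Big|\frac1{G_{ii}}-\frac1{g_i}\Big|\le C\psi\Big(1+\frac{\operatorname{Im}h}y\Big),\qquad|G_{ij}|\le C\psi|G_{ii}||G_{jj}|^{1/2}.\tag{5}$$

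*Moreover, uniformly in $x$, the matrix $\Lambda+V$ has $k\Gamma(x)+o(N)$ eigenvalues in $(-\infty,x]$.*

*Proof.* Note that $\psi=o(\min(y,1))$. Let $G^{(i)}$ be the resolvent with row and column $i$ deleted, and let $v_i$ be column $i$ of $V$ without its $i$th entry. Put $H=\frac1k\sum_ja_jG_{jj}$ and $H^{(i)}=\frac1k\sum_{j\ne i}a_jG^{(i)}_{jj}$. The identities

$$G^{(i)}_{jj}=G_{jj}-G_{ij}^2/G_{ii},\qquad\sum_j|G_{ij}|^2=\operatorname{Im}G_{ii}/y$$

give $|H-H^{(i)}|\le A/(ky)$. Schur's formula reads

$$1/G_{ii}=\Lambda_i-z-a_iH+\epsilon_i,\qquad\epsilon_i=a_iH-v_i^\top G^{(i)}v_i,\qquad|\mathbb E\epsilon_i|\le C/(ky).\tag{6}$$

Also $G_{ij}/G_{ii}=-(G^{(i)}v_i)_j$. Conditionally on $G^{(i)}$, Hanson–Wright and Hoeffding make the following bounds overwhelmingly likely:

$$|\epsilon_i|\le C\psi\sqrt{1+\operatorname{Im}H},\qquad|G_{ij}/G_{ii}|^2\le C\psi^2|G^{(i)}_{jj}|.$$

A polynomially fine grid makes them simultaneous in $z$. Since $\psi^2|G_{ii}|\le\psi^2/y=o(1)$, substituting the formula for $G^{(i)}_{jj}$ gives the second bound in (5).

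Next, $|\epsilon_i|=o(y+\operatorname{Im}H)$, and

$$\operatorname{Im}H=\big\langle a_i|G_{ii}|^2(y+a_i\operatorname{Im}H-\operatorname{Im}\epsilon_i)\big\rangle.$$

Hence $\langle a_i^2|G_{ii}|^2\rangle\le2$ and $|H|\le2$. It follows that $|\epsilon_i|\le C\psi\le y$, and the same identity then gives $\langle a_i^2|G_{ii}|^2\rangle\le1$. Subtracting (3) from (6),

$$(H-h)\big(1-\langle a_i^2G_{ii}g_i\rangle\big)=-\langle a_iG_{ii}g_i\epsilon_i\rangle.$$

By Cauchy–Schwarz and (4), $|H-h|\le C\psi(1+\operatorname{Im}h/y)$. This proves (5). As $\langle|G_{ii}g_i|\rangle\le\min(C,y^{-2})$, we also get $|\langle G_{ii}\rangle-\langle g\rangle|\le C\psi/y$.

For the count, use $\Gamma_{y_0}(x)=\frac12-\frac1\pi\int_{y_0}^\infty\operatorname{Re}\langle g(x+iy)\rangle\,dy$ and its analogue for the empirical spectral measure. The two smoothed distribution functions differ by at most

$$C\int_{y_0}^{k^5}\frac\psi y\,dy+C\int_{k^5}^\infty\frac{k^3}{y^2}\,dy=o(y_0).$$

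Both Stieltjes transforms are bounded for $y\ge y_0$, so both measures give mass at most $Cy$ to intervals of length $y\ge y_0$. Smoothing changes the contribution of a point $t$ by at most $C\min(1,y_0/|t-x|)$. A dyadic sum bounds the total change by $Cy_0\log k=o(N/k)$. ∎

**Lemma B.3.** *Let $1\le j<j'$ be deterministic, with $j'=O(N)$ and $j'-j=\Omega(N)$. There is $c_0>0$ such that, with probability tending to one,*

$$\lambda_{j'}(\Lambda+V)-\lambda_j(\Lambda+V)\ge c_0\eta$$

*simultaneously for all diagonal $\Lambda$ with $\|\Lambda\|\le k^3$.*

*Proof.* Put $d=\lfloor(j'-j)/3\rfloor$. Fix $\Lambda$, and let $\Sigma_l$ be the sum of the $l$ smallest eigenvalues of $\Lambda+V$. The statistic

$$\Theta=(\Sigma_{j+3d}-\Sigma_{j+2d}-\Sigma_{j+d}+\Sigma_j)/d$$

satisfies $\lambda_{j+2d}-\lambda_{j+d}\le\Theta\le\lambda_{j'}-\lambda_j$. On the event of Lemma B.2, $\Gamma(\lambda_l)=(l+o(N))/k$ for all $l$. Since $(N/k)^{2/3}=\eta$, Lemma B.1 then gives $\Theta\ge c_1\eta$, with $c_1>0$ independent of $\Lambda$.

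Each $\Sigma_l$ is the minimum of $\operatorname{tr}\Pi(\Lambda+V)$ over projections $\Pi$ of rank $l$. For $l=O(N)$ it is therefore concave and $C\sqrt{N/k}$-Lipschitz in $(\xi_{ij})$. By Talagrand's inequality, $\Theta$ lies within $c_1\eta/4$ of a deterministic number, except with probability $Ce^{-kN\eta^2/C}=Ce^{-k^{1.3}/C}$. That number is at least $3c_1\eta/4$ by the previous paragraph. So $\Theta\ge c_1\eta/2$ outside this exceptional event.

Take a union bound over a $1/k$-grid of diagonals, which has $e^{O(k\log k)}$ points. Weyl's inequality extends the bound to all $\Lambda$. ∎

### B.3 A matrix concentrated at the spectral edge

Define

$$\gamma_i=\sqrt{b_i/\langle a^2b\rangle},\qquad h_0=\langle a\gamma\rangle,\qquad\alpha=\langle a\gamma^2\rangle,\qquad\beta=\langle a^3\gamma^3\rangle.$$

These quantities are bounded above and away from zero, and $\langle a^2\gamma^2\rangle=1$. Let $X=\Lambda^0+V$, where $\Lambda^0_i=a_ih_0+1/\gamma_i$. Define $\tau\asymp\eta$ by

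$$\frac4{15\pi}\sqrt{\alpha/\beta}\;\tau^{5/2}=\frac{w\langle a^2b\rangle}{\theta\sqrt k}.\qquad\text{Substitution gives}\quad m_*=\frac{2k}{3\pi}\,\alpha\sqrt{\alpha/\beta}\;\tau^{3/2}.\tag{7}$$

**Lemma B.4.** *With probability tending to one, there is $F\succeq0$ with the following properties.*

*(a) $(X-\tau)_+F=0$, $\|F\|\le C\eta$, and $\|(\tau-X)_+-F\|_F^2=o(N\eta^2)$.*

*(b) $\operatorname{rank}F\le m_*+o(N)$. For each fixed $\varepsilon\in(0,1)$, at least $(1-\varepsilon)^{3/2}m_*-o(N)$ eigenvalues of $F$ are at least $\varepsilon\tau$.*

*(c) $|F_{ij}|\le k^{-3/4}$ for $i\neq j$, and $F_{ii}=t_k\,\dfrac{wa_ib_i}{\theta\sqrt k}\,(1+O(k^{-0.15}))$, where $t_k\to1$ does not depend on $i$.*

*Proof.* Throughout, $g$, $h$ and $\mu_i$ refer to $\Lambda^0$.

**The left half-plane.** Let $x\le0$. If $|h|\le h_0$, then $\operatorname{Re}(\Lambda_i^0-z-a_ih)\ge1/\gamma_i+|x|$. So $h\mapsto\langle a/(\Lambda^0-z-ah)\rangle$ maps $\{|h|\le h_0,\ \operatorname{Im}h\ge0\}$ into itself. Brouwer's theorem and uniqueness in (3) give

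$$|g_i|\le\gamma_i/(1+\gamma_i|x|).$$

Since $\operatorname{Im}h\,(1-\langle a^2|g|^2\rangle)=y\langle a|g|^2\rangle$, we have $\operatorname{Im}g_i\to0$ as $y\downarrow0$, locally uniformly in $x<0$. As $g_i$ is bounded, there is also no atom at zero. Thus $\mu_i((-\infty,0])=0$.

**The edge.** With $u=h-h_0$, equation (3) becomes

$$0=\Big\langle\frac{a\gamma}{1-\gamma(z+au)}\Big\rangle-h_0-u=\alpha z+\beta u^2+O(|z|^2+|zu|+|u|^3).$$

The analytic implicit function theorem gives $-z=(\beta/\alpha)u^2(1+O(u))$. Taking a square root and inverting gives a solution $u=U(\sqrt{-z})$, where $U(t)=-\sqrt{\alpha/\beta}\,t+O(t^2)$. The series $U$ has real coefficients and is bounded on a disc independent of $k$.

For the principal root and small $z$ with $y>0$, this solution has $\operatorname{Im}u>0$, so it is the solution of (3). Hence $g_i=O(1)$ and $\operatorname{Im}h=O(\sqrt{|z|})$ near zero. At small real $x>0$, we get $\operatorname{Re}u=O(x)$ and $\operatorname{Im}u=\sqrt{\alpha x/\beta}\,(1+O(x))$. So $\mu_i$ has density

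$$\frac{a_i\gamma_i^2}\pi\sqrt{\alpha x/\beta}\;(1+O(x)).\tag{8}$$

**Negative eigenvalues.** We claim that, with probability tending to one,

$$\operatorname{tr}X_-^3\le k^{0.08}.\tag{9}$$

Let $x\le0$, $|z|\le C$ and $y\ge y_0$. Put $\zeta_i=1/G_{ii}-1/g_i$. By (5), it is overwhelmingly likely that $G_{ii}=g_i-g_i^2\zeta_i+O(\psi^2/y^2)$. All terms are polynomially bounded, so we may take expectations. By (6), $\mathbb E\zeta_i=-a_i(\mathbb EH-h)+O(1/(ky))$. Therefore

$$(\mathbb EH-h)(1-\langle a^2g^2\rangle)=O(\psi^2/y^2).$$

By (4), $|1-\langle a^2g^2\rangle|\ge y/C$. It follows that $|\mathbb E\langle G_{ii}\rangle-\langle g\rangle|\le C(\log k)^4/(ky^4)$.

Choose a constant $R_0$ for which $\|X\|\le R_0$ is overwhelmingly likely. Integrate the difference just bounded against $p(z)=(-z(z+2R_0))^3$, around the circle with diameter $[-2R_0,0]$. On this circle $|p(z)|=(2R_0|y|)^3$. For $|y|<y_0$, use the trivial bound $2/|y|$ on the difference. Since $\mu$ has no mass on $(-\infty,0]$, Cauchy's formula gives

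$$\mathbb E\sum_{j:\ \lambda_j(X)\in[-2R_0,0]}p(\lambda_j(X))\le C(\log k)^5+Cky_0^3=O(k^{0.07}).$$

The summands are nonnegative, and $p(t)\ge R_0^3|t|^3$ on $[-R_0,0]$. Markov's inequality proves (9).

**The matrix $F$.** Put $\eta'=k^{-0.21}$. Take a smooth cutoff $0\le\chi\le1$ that equals one on $[-\eta',\tau-\eta']$, vanishes outside $[-2\eta',\tau]$, and satisfies $|\chi^{(l)}|\le C_l\eta'^{-l}$. Let $f(x)=(\tau-x)\chi(x)$ and $F=f(X)$.

By Lemma B.2, (7) and (8), $X$ has $s^{3/2}m_*+o(N)$ eigenvalues up to $s\tau$, for $0\le s\le1$. This proves (b). The first two claims of (a) are immediate. For the third,

$$\|(\tau-X)_+-F\|_F^2\le CN\eta'^2+2\tau^2\,o(N)+2\operatorname{tr}X_-^3/\eta'=o(N\eta^2).$$

For (c), we use the Helffer–Sjöstrand formula

$$F_{ij}-\delta_{ij}\int f\,d\mu_i=\frac1\pi\int_{\mathbb C}\bar\partial\tilde f(z)\,(G_{ij}-\delta_{ij}g_i)\,dx\,dy.$$

Here $\tilde f$ is $\sum_{l\le10}f^{(l)}(x)(iy)^l/l!$, multiplied by a smooth cutoff in $y$ at scale $\eta'$. It is supported in $|x|\le C\eta$, $|y|\le2\eta'$, and $|\bar\partial\tilde f|\le C(\eta/\eta')(|y|/\eta')^{10}$.

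The region $|y|<y_0$ contributes $O(1/k)$, by the trivial bound. Elsewhere, (5) bounds $|G_{ij}-\delta_{ij}g_i|$ by $C\psi$ off the diagonal, and by $C\psi\sqrt\eta/|y|$ on it. The integrals are therefore at most

$$C\eta^2\frac{(\log k)^2}{\sqrt{k\eta'}}=O(k^{-0.79})\qquad\text{and}\qquad C\eta^2\frac{(\log k)^2}{\sqrt{k\eta'}}\cdot\frac{\sqrt\eta}{\eta'}=O(k^{-0.68}),$$

respectively. Finally, $\int_0^\tau f(x)\sqrt x\,dx=t_k\cdot\frac4{15}\tau^{5/2}$ with $t_k\to1$. Now (7) and (8) give (c). ∎

### B.4 Completing the proof

Call a symmetric matrix *small* if its squared Frobenius norm is $o(N\eta^2)$. Call it *negligible* if it is the sum of a symmetric matrix of norm $o(\eta)$ and one of rank $o(N)$. A small matrix is negligible, as one sees by splitting its eigenvalues at a suitable threshold $o(\eta)$. By Weyl's inequalities, a negligible perturbation moves eigenvalues by $o(\eta)$, up to a shift of $o(N)$ in their indices.

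All statements below hold with probability tending to one.

**Step 1: a trial error matrix.** Set

$$R_{ij}=\sqrt{b_ib_j}\,\frac{F_{ij}}{\sqrt{F_{ii}F_{jj}}},\qquad M^0=cJ+R.$$

Then $M^0\succeq0$ and $M^0_{ii}=1-P_{ii}$. By Lemma B.4, $w\widehat R=TFT$ for a diagonal $T$ with $\|T-t_k^{-1/2}I\|=O(k^{-0.15})$. So $w\widehat R-F$ is small, and

$$\operatorname{rank}R\le CN,\qquad\max_{i\ne j}|R_{ij}|\le Ck^{-1/4},\qquad\|R\|_F^2\le Ck^{1.3}.\tag{10}$$

Define matrices $L^0$ and $Z$ with zero diagonal by

$$L^0_{ij}=\sigma^{-1}(Q_{ij}+R_{ij}),\qquad Z_{ij}=\Big(\frac1{Q_{ij}(1-Q_{ij})}-w\Big)R_{ij}.$$

Taylor's formula gives $L^0_{ij}=L_{ij}+wR_{ij}+Z_{ij}+O(R_{ij}^2)$ for $i\ne j$.

Since $R$ depends on $Q$, we bound $Z$ uniformly in $R$. Fix a deterministic symmetric $R$ obeying (10), and a symmetric $W$ with rank at most $\lceil N\rceil$ and $\|W\|_F\le1$. Hoeffding's inequality gives

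$$\Pr\big(|\operatorname{tr}\widehat ZW|>tk^{-3/4}\big)\le Ce^{-t^2/C}.$$

Both families of matrices have $k^{-2}$-nets in Frobenius norm of size $e^{CkN\log k}$. Hence $|\operatorname{tr}\widehat ZW|\le Ck^{-1/4}\sqrt{N\log k}=o(\eta\sqrt N)$ for all such $R$ and $W$ at once.

The supremum over $W$ is the Euclidean norm of the $\lceil N\rceil$ eigenvalues of $\widehat Z$ of largest modulus. Thus $\widehat Z$ is the sum of a small matrix and a matrix $Z'$ with $\|Z'\|=o(\eta)$. The diagonal of $F$ is small, and by (10) so is the rescaled Taylor remainder. We conclude that

$$\widehat{L^0}=V+F+Z'+\text{small}.\tag{11}$$

**Step 2: a trial kernel.** Let $B=(X-\tau)_++Z'+\|Z'\|I\succeq0$. Let $\Pi$ be the projection onto the orthogonal complement of $D^{1/2}\mathbf 1$. Define $K^0\succeq0$ by $\widehat{K^0}=\Pi B\Pi$.

The matrix $\Pi B\Pi-B$ has rank at most two and bounded norm, so it is small. Also $(X-\tau)_+=X-\tau+(\tau-X)_+$. Lemma B.4(a) and (11) therefore give

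$$\sum_{i\ne j}(K^0_{ij}-L^0_{ij})^2=o(k^{1.3}).\tag{12}$$

Put $T'=T-t_k^{-1/2}I$. Using $\Pi\widehat J=0$, $(X-\tau)_+F=0$ and $\operatorname{tr}F=O(\sqrt k)$, we obtain

$$w\operatorname{tr}\widehat{K^0}\widehat{M^0}\le\operatorname{tr}\big((X-\tau)_+T'FT'\big)+2\|Z'\|\operatorname{tr}(TFT)+O(\eta)=o(k^{0.3}).\tag{13}$$

**Step 3: the true solution is close.** The matrices $K,M,K^0,M^0$ are PSD, and $\widehat K\widehat M=0$. Thus (13) implies

$$\sum_{i,j}a_ia_j(K_{ij}-K^0_{ij})(M_{ij}-M^0_{ij})\le\theta^2k\operatorname{tr}\widehat{K^0}\widehat{M^0}=o(k^{1.3}).$$

Each diagonal term is at least $-a_i^2K_{ii}(1-\sigma(K_{ii}))\ge-A^2$.

For $i\ne j$, put $\Delta_{ij}=K_{ij}-L^0_{ij}$ and $E_{ij}=M_{ij}-M^0_{ij}=\sigma(K_{ij})-\sigma(L^0_{ij})$. Set $\Delta_{ii}=0$. Since $0<\sigma'\le\frac14$, we have $\Delta_{ij}E_{ij}\ge4E_{ij}^2$. Hence

$$(K_{ij}-K^0_{ij})E_{ij}\ge\tfrac12\Delta_{ij}E_{ij}-\tfrac18(K^0_{ij}-L^0_{ij})^2.$$

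Together with (12) and $|M_{ii}-M^0_{ii}|\le1$, this gives

$$\sum_{i\ne j}\Delta_{ij}E_{ij}=o(k^{1.3}),\qquad\|M-M^0\|_F^2=o(k^{1.3}).\tag{14}$$

To control $\Delta$ itself, we must keep $\sigma(K_{ij})$ away from $0$ and $1$. This is where homophily is used. Let $r=M\mathbf 1/k$. By (10) and (14), $\|r-c\mathbf 1\|^2\le Ck^{0.3}$. So $\langle r\rangle=c+o(1)$, and $|r_i-c|\le k^{-0.05}$ outside a set $\mathcal I$ of $O(k^{0.4})$ indices.

By Cauchy–Schwarz, $M-rr^\top/\langle r\rangle\succeq0$. Outside $\mathcal I$, its diagonal entries are at most $b_i+o(1)\le1-c-2q+o(1)$. For distinct $i,j\notin\mathcal I$, it follows that $|M_{ij}-c|\le1-c-2q+o(1)$, and so

$$2(c+q-\tfrac12)-o(1)\le\sigma(K_{ij})\le1-q+o(1).$$

Since $c>\frac12-q$, these $K_{ij}$ are bounded. So are the $L^0_{ij}$, and hence $\Delta_{ij}^2\le C\Delta_{ij}E_{ij}$ for these pairs. The rows and columns in $\mathcal I$ contribute rank $o(N)$. By (14), $\widehat\Delta$ is negligible.

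**Step 4: counting.** Let $Y=\widehat K-w\widehat M$. By (2), $Y_+=\widehat K$ and $Y_-=w\widehat M$. So $m$ is the number of nonpositive eigenvalues of $Y$.

Let $\Lambda$ be the diagonal part of $\widehat K$. Every term in (1) is nonnegative, and the $i$th diagonal term is at least $a_i^2K_{ii}/2$. Comparison with $K=0$ gives $K_{ii}\le Ck^2$, so $\|\Lambda\|\le k^3$. Since $\widehat K=\Lambda+\widehat{L^0}+\widehat\Delta$ and $J$ has rank one, (11) and (14) yield

$$Y_-=F+\text{negligible},\qquad Y=\Lambda+V+\text{negligible}.\tag{15}$$

Fix $\varepsilon\in(0,1)$. The first relation in (15) and Lemma B.4(b) give the lower bound

$$m\ge\operatorname{rank}Y_-\ge(1-\varepsilon)^{3/2}m_*-o(N).$$

They also give $\lambda_j(Y)\ge-o(\eta)$ for all $j\ge(1+\varepsilon/2)m_*$.

Suppose that $m\ge(1+3\varepsilon)m_*$. Then $\lambda_j(Y)\le0$ for all $j\le(1+3\varepsilon)m_*$. The second relation in (15) now implies

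$$\lambda_{\lceil(1+2\varepsilon)m_*\rceil}(\Lambda+V)-\lambda_{\lceil(1+\varepsilon)m_*\rceil}(\Lambda+V)=o(\eta).$$

This contradicts Lemma B.3, which holds for all $\Lambda$ at once and so applies to our random $\Lambda$. Hence $m<(1+3\varepsilon)m_*$. As $\varepsilon$ is arbitrary and $m_*\asymp N$, the theorem follows. ∎

## Appendix C. Proof of Proposition 6.1

Suppose that $M_{22}>M_{11}$. Since $P_{22}\ge P_{11}$, we also have $K_{22}>K_{11}$. For $i=1,2$, put $u_i=K_{ii}-K_{12}$ and $v_i=M_{ii}-M_{12}$.

As $K$ and $M$ are PSD, $u_1+u_2\ge0$ and $v_1+v_2\ge0$. Thus $-u_2\le u_1<u_2$ and $-v_2\le v_1<v_2$. It follows that $u_2v_2>0$ and $u_1v_1>-u_2v_2$. Since $a_1\le a_2$, we get $a_1u_1v_1+a_2u_2v_2>0$.

On the other hand, (2) and the equalities $P_{1j}=P_{2j}$ give

$$0=(e_1-e_2)^\top KDM(e_1-e_2)=a_1u_1v_1+a_2u_2v_2+\sum_{j\ge3}a_j(K_{1j}-K_{2j})\big(\sigma(K_{1j})-\sigma(K_{2j})\big).$$

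Every term of the last sum is nonnegative, which is a contradiction. ∎
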